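\documentclass[10pt, leqno]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\Pr{{\bf Pr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{On the possible numbers of $\{\pm 1\}$-vectors in subspaces of arbitrary codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\refname{\centering \sc References}

\maketitle

\begin{abstract}
The probability that the span of random $\{\pm1\}$-vectors contains a further $\{\pm1\}$-vector is governed by exponentials with bases $\frac34,\frac58,\ldots$ We study how this list continues. Let $H_k$ be the set of possible numbers of pairs $\pm v$ of $\{\pm1\}$-vectors in the span of $k+1$ such vectors, of any length. The bases lie in $\mathcal R=\bigcup_k2^{-k}H_k$. We prove that $\mathcal R$, in decreasing order, is well ordered of type $\omega^\omega$, and that its positive limit points form the set $\frac12\mathcal R$. For every fixed integer $M\ge1$,
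$$\left|H_k\cap[2^{k-M},2^k]\right|\thicksim c_M\,k^{2^M-1}\quad\mbox{as}\quad k\to\infty,$$
where $c_M>0$, and the upper bound $(Ck)^{2^M-1}$ holds uniformly in $M$. We also show that $|H_k|\le 2^kk^{-3/2+o(1)}$, which proves a conjecture of C.~Groenland and T.~Johnston in a strong form.
\end{abstract}

\section{Introduction.}

Motivated by the associative memories of I.~Kanter and H.~Sompolinsky \cite{KaSo}, A.~M.~Odlyzko \cite{Odl} studied the probability ${\mathbb P}(p,n)$ that the span of independent uniform vectors $v_1,\ldots,v_p\in\{\pm1\}^n$ contains a $\{\pm1\}$-vector other than $\pm v_1,\ldots,\pm v_p$. For $3\le p\le n-10n/\ln n$ he found its main term $4\binom p3(\frac34)^n$. J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi \cite{KKS} extended the range to $p\le n-C$. For $p\le n-1$, A.~A.~Irmatov \cite{Irm} states the formula
\begin{equation}\label{eq1}
{\mathbb P}(p,n)=4\binom p3\left(\frac34\right)^n+O\left(\left(\frac58+o(1)\right)^n\right);
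\end{equation}
see also \cite{Xie} for this range. None of these estimates is used below.

Both bases in (\ref{eq1}) have a simple origin. The sum $v_1+v_2+v_3$ is a $\{\pm1\}$-vector with probability $(\frac34)^n$. The sums $v_1+v_2+v_3$ and $v_1+v_2+v_4$ are both $\{\pm1\}$-vectors with probability $(\frac58)^n$. In the same way, any finite list of linear combinations consists of $\{\pm1\}$-vectors with probability $\rho^n$ for some $\rho$. Let $\mathcal R$ be the set of all positive bases $\rho$ that arise. We ask the following question.

\medskip
{\it Is every base followed by a next smaller one, and how many bases above a given level can be produced by $p$ vectors?}
\medskip

The question has a geometric form. Put $k=p-1$ and
\begin{equation*}
H_k=\left\{\tfrac12\left|span\,\langle w_0,\ldots,w_k\rangle\cap\{\pm1\}^n\right|\ :\ n\ge1,\ \ w_0,\ldots,w_k\in\{\pm1\}^n\right\}.
\end{equation*}
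The entries $q^W_{k+1}$ of the combinatorial flags on the cube, from which the function $\eta^{\bigstar}_n$ is computed in \cite{Irm}, take their values in this set. By Lemma \ref{lm1}, the bases produced by $p$ vectors form the set $2^{-k}H_k$, so that $\mathcal R=\bigcup_k2^{-k}H_k$. By Corollary \ref{cor1}, ${\mathbb P}(p,n)$ is an integer combination of their $n$th powers. The number of these bases that are at least $2^{-M}$ is
\begin{equation*}
N_M(k)=\left|H_k\cap[2^{k-M},2^k]\right|.
\end{equation*}

The set $H_k$ was introduced, under the name $H(\infty,k)$, by N.~Melo and A.~Winter \cite{MeW}. They showed that its second largest element is $\frac34 2^k$ for $k\ge2$, and conjectured that it contains every positive integer up to $2^{k-1}$. This was disproved in \cite{GrJ}, where the top of $H_k$ was found with the help of a computer.

\begin{theorem}\label{thm1}
{\rm (C.~Groenland, T.~Johnston \cite{GrJ})} For $k\ge8$, the elements of $2^{-k}H_k$ that are at least $\frac{15}{32}$ are
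$$\frac12+\frac1{2^j}\quad(1\le j\le k),\qquad\frac{35}{64},\qquad\frac12,\qquad\frac{63}{128},\qquad\frac{15}{32}.$$
\end{theorem}

Thus $N_1(k)=k+2$ for $k\ge8$. About the smaller elements, Groenland and Johnston conjectured (\cite{GrJ}, Conjecture C) that for every fixed $M$ a positive proportion of the integers in $[0,2^{k-M}]$ is missing from $H_k$ for all large $k$. We know of no earlier bound $|H_k|=o(2^k)$. The difficulty lies in the unbounded codimension. For hyperplanes, the lemma of Erd\H os \cite{Erd} leaves only finitely many densities above any fixed positive level.

In this paper we answer both parts of the question. From now on, $\log$ denotes the logarithm to base 2.

\begin{theorem}\label{thm2}
The set $\mathcal R$ contains no infinite increasing sequence, and the set of its positive limit points is $\frac12\mathcal R$. In decreasing order, $\mathcal R\cap(2^{-M},1]$ has order type $\omega^M$ for every integer $M\ge1$, and $\mathcal R$ has order type $\omega^\omega$.
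\end{theorem}

\begin{theorem}\label{thm3}
{\bf (Main theorem)}

{\rm (a)} There is an absolute constant $C$ such that, for all integers $k,M\ge1$,
\begin{equation}\label{eq2}
N_M(k)\le(Ck)^{2^M-1}.
\end{equation}
For every fixed $M\ge1$ there is $c_M>0$ such that
\begin{equation}\label{eq3}
N_M(k)=\left(c_M+O_M(1/k)\right)k^{2^M-1}\quad\mbox{as}\quad k\to\infty.
\end{equation}

{\rm (b)} If $0<\alpha<1$ is fixed and $M=\lfloor\alpha\log k\rfloor$, then, as $k\to\infty$,
\begin{equation}\label{eq4}
(1-\alpha-o(1))\,2^M\log k\le\log N_M(k)\le(1+o(1))\,2^M\log k.
\end{equation}

{\rm (c)} If $1<\alpha<\frac32$ is fixed and $M=\lfloor\alpha\log k\rfloor$, then, for some $C_\alpha$ and all large $k$,
\begin{equation}\label{eq5}
k-\frac{C_\alpha k}{\log k}\le\log N_M(k)\le k-\frac k{(\log k)^{C_\alpha}}.
\end{equation}
Consequently, $|H_k|\le2^kk^{-3/2+o(1)}$.
\end{theorem}

The last bound proves Conjecture C, and shows that the missing proportion tends to 1. We do not determine the constants $c_M$ for $M\ge2$, the exact constant in (\ref{eq4}), or whether the exponent $\frac32$ is best possible.

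The upper bounds rest on a structure theorem: a subspace rich in vertices is cut out by conditions each of which involves a few common parameters and at most one further coordinate. The exponent $2^M-1$ then comes from a reduction modulo 2, in the spirit of Minkowski's bound for the number of facets of a parallelohedron. The use of disjoint bases is taken from A.~Ferber, V.~Jain, and Y.~Zhao \cite{FJZ}. The lower bounds develop a device from Propositions 2.1 and 2.7 of \cite{MeW}, in which one variable forces others to vanish. Statements of the same shape as Theorem \ref{thm2} are known for commuting probabilities of finite groups \cite{Ebe} and for integer complexity \cite{AlA}.

\section{Relations between ${\mathbb P}(p,n)$, sections of the cube, and their frozen variables.}

\begin{definition}
A section of $\{0,1\}^k$ is a nonempty set
$$S=\{x\in\{0,1\}^k\mid L(x)\in\{0,1\}\ \mbox{for all}\ L\in\mathcal L\},$$
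where $\mathcal L$ is a finite family of affine functions on $\R^k$. Its density is $|S|/2^k$.
\end{definition}

An equation $L=0$ can be imposed by putting both $L$ and $-L$ into $\mathcal L$. The equivalence of (ii) and (iii) below is the parametrization used in \cite{MeW}.

\begin{lemma}\label{lm1}
For integers $q\ge1$ and $k\ge0$, the following are equivalent:

{\rm (i)} $q\in H_k$;

{\rm (ii)} for some $n$, an affine subspace of dimension at most $k$ contains exactly $q$ points of $\{0,1\}^n$;

{\rm (iii)} some section of $\{0,1\}^k$ has $q$ elements;

{\rm (iv)} some finite list of linear combinations of $v_1,\ldots,v_{k+1}$ consists of $\{\pm1\}$-vectors with probability $(q/2^k)^n$ for every $n$.
\end{lemma}

\proof Represent each pair $\pm v$ by its member with first coordinate 1. Linear spans of $k+1$ vectors become affine spans of $k+1$ vertices. Since an affine subspace can be replaced by the affine span of the vertices it contains, (i) and (ii) are equivalent.

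An affine subspace of dimension $k'\le k$ is the graph of an affine map over $k'$ of the coordinates. Adding $k-k'$ variables that are required to vanish, we obtain (iii) from (ii). The graph of $(L)_{L\in\mathcal L}$ gives the converse.

The columns of the matrix with rows $v_1,\ldots,v_{k+1}$ are independent, and their signs do not affect the event in (iv). Normalize a column to $y=(1,1-2x_1,\ldots,1-2x_k)$. Then $x$ is uniform in $\{0,1\}^k$. For $\beta\in\R^{k+1}$, the condition $\beta\cdot y=\pm1$ reads $L(x)\in\{0,1\}$, where $L=(1+\beta\cdot y)/2$. Every affine function has this form, so (iii) and (iv) are equivalent.
\QED

\begin{corollary}\label{cor1}
There are integers $c_{p,q}$, independent of $n$, such that
$${\mathbb P}(p,n)=\sum_{q\in H_{p-1}}c_{p,q}\left(\frac q{2^{p-1}}\right)^n.$$
\end{corollary}

\proof The normalized columns form a sample of $n$ points of $\{0,1\}^k$. Let $T$ be the smallest section containing the sample. The span contains a further $\{\pm1\}$-vector iff some affine function is $\{0,1\}$-valued on the sample and differs there from each of the functions $0,1,x_i,1-x_i$. An affine function is $\{0,1\}$-valued, or zero, on the sample iff it is so on $T$. Hence the event depends only on $T$. For every section $S$ we have $\Pr(T\subset S)=(|S|/2^k)^n$, and M\"obius inversion in the poset of sections gives the formula.
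\QED

We use the following known facts. In (F2)--(F4), the $a_i$ are vectors in $\R^r$, the $x_i$ are independent and uniform in $\{0,1\}$, and $\gamma=\max_y\Pr(\sum a_ix_i=y)$.

\begin{itemize}
\item[(F1)] An affine subspace of dimension $t$ contains at most $2^t$ vertices of the cube \cite{Odl}.
\item[(F2)] If $m\ge1$ of the $a_i$ are nonzero, then $\gamma\le m^{-1/2}$ \cite{Erd}.
\item[(F3)] If the $a_i$ take $D\ge1$ distinct nonzero values, then $\gamma=O(D^{-3/2})$ \cite{SaS}.
\item[(F4)] If $\ell$ is even and the $a_i$ include $\ell$ disjoint bases of $\R^r$, then $\gamma\le\left(2^{-\ell}\binom\ell{\ell/2}\right)^r\le\ell^{-r/2}$ (\cite{FJZ}, Theorem 1.11).
\item[(F5)] A matroid $E$ has $\ell$ disjoint bases iff $|Z|\ge\ell\,({\rm rk}\,E-{\rm rk}\,(E\setminus Z))$ for all $Z\subset E$ \cite{Edm}.
\end{itemize}

\noindent Facts (F2) and (F3) are stated in the literature for real numbers; a generic projection gives the vector versions.

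Until the end of this section, $\ell\ge2^{20}$ is a fixed even integer, $M\ge1$ is an integer, and $S$ is a section of $\{0,1\}^k$ defined by $\mathcal L$, with $|S|\ge2^{k-M}$.

\begin{theorem}\label{thm4}
There are $L_1,\ldots,L_r\in\mathcal L$ and $B\subset\{1,\ldots,k\}$, with $d=r+|B|\le6\ell^2M$, such that the affine map
$$\pi(x)=\left(L_1(x),\ldots,L_r(x),(x_i)_{i\in B}\right)\in\R^d$$
has the following properties.

{\rm (i)} Every $L\in\mathcal L$ has the form $w(\pi(x))$ or the form $cx_i+w(\pi(x))$, where $w$ is affine, $i\notin B$, and $c\ne0$.

{\rm (ii)} Let $a_i\in\R^r$ be the column of coefficients of $x_i$ in $L_1,\ldots,L_r$. The columns $a_i$ with $i\notin B$ include $\ell$ disjoint bases of $\R^r$.
\end{theorem}

\proof Take the largest $r\ge0$ for which there are $L_1,\ldots,L_r\in\mathcal L$ whose coefficient matrix is nonsingular on each of $\ell$ disjoint $r$-sets of indices $B_1,\ldots,B_\ell$. By (F4), $2^{-M}\le2^r\ell^{-r/2}$, so $r\le M$. We start with $B=B_1\cup\cdots\cup B_\ell$.

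For $L\in\mathcal L$, subtract a combination of $L_1,\ldots,L_r$ to obtain a function $L^{(t)}$ with zero coefficients on $B_t$. Suppose that every $L^{(t)}$ has at least $\ell$ nonzero coefficients outside $B$. Choose distinct indices $i_1,\ldots,i_\ell\notin B$ such that $x_{i_t}$ occurs in $L^{(t)}$. Then the matrix of $L_1,\ldots,L_r,L$ is nonsingular on each $B_t\cup\{i_t\}$, contrary to the choice of $r$. Hence every $L$ is a combination of $L_1,\ldots,L_r$ plus an affine function $L'$ involving fewer than $\ell$ variables outside $B$. Fix such an $L'$ for each $L$.

Among the functions $L'$ with at least two variables outside $B$, take a maximal family whose sets of variables outside $B$ are disjoint. Let $u$ be its size. A linear form with at least two nonzero coefficients takes at least three values when the two corresponding variables vary. So it lies in a given two-element set with probability at most $\frac34$. Fixing $(x_i)_{i\in B}$ and summing over the $2^r$ admissible values of $(L_1,\ldots,L_r)$, we get
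$$2^{-M}\le2^r(3/4)^u,\qquad\mbox{whence}\quad u\le5M.$$
Add the variables of this family to $B$. By maximality, every $L'$ that had at least two variables outside $B$ loses at least one. After $\ell$ such rounds (i) holds, and at most $5\ell^2M$ indices have been added.

Finally, let $E$ be the matroid of the columns outside the present $B$. Choose $Z\subset E$ maximizing $\ell\,({\rm rk}\,E-{\rm rk}\,(E\setminus Z))-|Z|$. Comparison with the empty set gives $|Z|\le\ell r$. Comparison with supersets of $Z$ shows that $E\setminus Z$ satisfies the condition in (F5). Add $Z$ to $B$. Of the functions $L_1,\ldots,L_r$, keep a maximal subfamily whose coefficient vectors outside $B$ are independent. The discarded functions are affine combinations of the kept ones and of the $x_i$, $i\in B$. Thus (i) persists, (ii) holds, and $d\le(1+2\ell+5\ell^2)M$.
\QED

We now describe $S$ fibre by fibre. Call an index $i\notin B$ {\it loaded} if $a_i\ne0$, and {\it unloaded} otherwise. Let $m$ be the number of loaded indices, let $D$ be the number of distinct columns among them, and define $X\ge1$ by
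$$X^{-1}=\max_y\Pr\Big(\sum_{i\notin B}a_ix_i=y\Big).$$

Fix one representation (i) for each $L\in\mathcal L$, and say that $L=cx_i+w(\pi(x))$ is {\it attached} to $i$. For $\theta\in\{0,1\}^d$, let $Y_i(\theta)$ be the set of $y\in\{0,1\}$ such that $cy+w(\theta)\in\{0,1\}$ for every function attached to $i$. Let $\Theta$ be the set of $\theta\in\{0,1\}^d$ at which all $Y_i(\theta)$ are nonempty and all unattached functions take values in $\{0,1\}$. Then $S$ is the disjoint union of the sets $S_\theta=S\cap\pi^{-1}(\theta)$, $\theta\in\Theta$. In $S_\theta$ the coordinates in $B$ are prescribed, and the others range over all solutions of
\begin{equation}\label{eq6}
x_i\in Y_i(\theta)\quad(i\notin B),\qquad\sum_{i\notin B}a_ix_i=b(\theta),
\end{equation}
where $b:\R^d\to\R^r$ is affine.

An index $i\notin B$ is {\it free} at $\theta\in\Theta$ if $Y_i(\theta)=\{0,1\}$, and {\it frozen} otherwise. Let $f(\theta)$ be the number of frozen indices. By (\ref{eq6}),
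\begin{equation}\label{eq7}
|S_\theta|\le2^{k-f(\theta)},\qquad|S_\theta|\le2^{k-|B|}X^{-1}.
\end{equation}
Summing the second inequality over $\theta$ gives $X\le2^{M+r}$. Together with (F2)--(F4), this yields
\begin{equation}\label{eq8}
2^r\le X^{2/\log\ell}\le X^{0.1},\quad X^{1-2/\log\ell}\le2^M,\quad m\le X^2,\quad D=O(X^{2/3}).
\end{equation}
In particular, $\log X\le2M$.

If some function attached to $i$ has $c\ne\pm1$, then $i$ is never free, and we put $F_i=\emptyset$. Otherwise, replacing $L$ by $1-L$ where necessary, we may assume that all functions attached to $i$ have the form $x_i+w(\pi(x))$. In this case let $F_i\subset\R^d$ be the common zero set of these $w$. In both cases $F_i$ is an affine subspace, possibly empty, and $i$ is free at $\theta$ iff $\theta\in F_i$.

Let $V_K$ be the affine span of $\{\theta\in\Theta\mid f(\theta)\le K\}$. It is spanned by at most $d+1$ of these points. From this and from (\ref{eq7}),
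\begin{equation}\label{eq9}
|\{i\notin B\mid V_K\not\subset F_i\}|\le(d+1)K,\qquad|S\setminus\pi^{-1}(V_K)|\le2^{d+k-K}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.} Let sections $S_\nu\subset\{0,1\}^{k_\nu}$ have distinct densities $\delta_\nu\to\delta>0$. Choose $M$ with all $\delta_\nu\ge2^{-M}$, and apply the description above to each $S_\nu$. The numbers $d$ and $m$ are bounded. After passing to a subsequence, $d$, $m$ and $\Theta$ do not depend on $\nu$, and for each $\theta\in\Theta$ the sequence $f_\nu(\theta)$ is constant or tends to infinity. Let $\Theta_0$ be the set of $\theta$ of the first kind. It is nonempty by (\ref{eq7}). Let $V$ be its affine span and let $K$ be the maximum of $f_\nu$ on it.

For large $\nu$ we have $V=V_K$. By (\ref{eq9}), $f_\nu\le(d+1)K$ on $V\cap\Theta$, so $V\cap\Theta=\Theta_0$. By (\ref{eq7}), the density of $S'_\nu=S_\nu\cap\pi_\nu^{-1}(V)$ tends to $\delta$. Each free unloaded index contributes a factor 2 to the number of solutions of (\ref{eq6}). Hence this density is a multiple of $2^{-d-m-K}$, and it equals $\delta$ for large $\nu$.

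It follows that $\delta_\nu>\delta$ for large $\nu$ in the subsequence. This excludes infinite increasing sequences in $\mathcal R$. It also shows that $S'_\nu\ne S_\nu$, so $\pi_\nu^{-1}(V)$ has dimension at most $k_\nu-1$. Lemma \ref{lm1}(ii), applied to the graph of the defining functions over this subspace, gives $|S'_\nu|\in H_{k_\nu-1}$. Thus $\delta\in\frac12\mathcal R$.

Conversely, the conditions $x_1+x_i\in\{0,1\}$, $2\le i\le j$, define a section of $\{0,1\}^j$ of density $\frac12+2^{-j}$. Products of sections are sections, so every point of $\frac12\mathcal R$ is a limit point of $\mathcal R$.

Since $\frac12\mathcal R\subset\mathcal R$, the set $\mathcal R$ is closed in $(0,1]$. List it in decreasing order as $\rho_1=1,\rho_2,\ldots$, with ordinal indices. Its limit points are exactly the terms with limit indices, so $\rho_{\omega\beta}=\frac12\rho_\beta$ for every index $\beta$. Therefore $\rho_{\omega^M}=2^{-M}$, and the order types follow.
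\QED

The next theorem is the counting tool. It replaces the $2^d$ fibres by $2^s$ classes, and shows that little information is needed beyond one exponent for each class.

\begin{theorem}\label{thm5}
Let $V\subset V'$ be affine subspaces of $\R^d$ with $V\cap\Theta\ne\emptyset$, and put $s=\dim V'-\dim V$. Let $I$ be a set of indices outside $B$ that contains every $i$ with $V\not\subset F_i$. Put $\chi=0$ if $I$ contains all loaded indices, and $\chi=1$ otherwise. Then
\begin{equation}\label{eq10}
|S\cap\pi^{-1}(V')|=\sum_{j=0}^{2^s-1}c_j2^{e_j}
\end{equation}
with integers $c_j\ge0$ and $0\le e_j\le k$. The numbers $s$, $k-e_0$ and all the $c_j$ can be recovered, by a rule independent of $S$ and $k$, from a binary word of length
\begin{equation}\label{eq11}
O_\ell\left((|I|+1)M^5+\chi\,2^s(X^{2/3}+M)\log^2X\right).
\end{equation}
\end{theorem}

\proof Put $\Theta'=\Theta\cap V'$, and call the indices outside $B\cup I$ {\it ordinary}. Let $\mathcal W$ be the set of all $w$ that occur in the functions $x_i+w(\pi(x))$ attached to ordinary indices. Each $w\in\mathcal W$ vanishes on $V$. On $\Theta'$ it takes only the values $0,\pm1$, because $Y_i(\theta)\ne\emptyset$.

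The restrictions of these functions to $\Theta'$ generate a subgroup $\Lambda\subset\Z^{\Theta'}$ of rank at most $s$. Put $\theta,\theta'\in\Theta'$ in the same {\it class} if
$$w(\theta)\equiv w(\theta')\pmod2\quad\mbox{for all }w\in\mathcal W.$$
It suffices to test at most $s$ functions of $\mathcal W$ that form a basis of $\Lambda/2\Lambda$. So there are at most $2^s$ classes. Give the number 0 to the class containing $V\cap\Theta$.

A value $w(\theta)\in\{0,\pm1\}$ is zero iff it is even. Therefore the set of frozen ordinary indices is constant on each class, and it is empty on class 0. If an ordinary $i$ is frozen on a class, then one of its functions $w$ is odd throughout the class. The forced value of $x_i$ is then $(1-w(\theta))/2$, which is affine in $\theta$ on that class.

Let $e_j$ be the number of unloaded ordinary indices that are free on class $j$. Let $c_j$ be the sum, over $\theta$ in this class, of the number of solutions of (\ref{eq6}) in the variables whose indices are loaded or lie in $I$. For unused numbers $j$, put $c_j=e_j=0$. This gives (\ref{eq10}). Moreover, $k-e_0$ is $|B|$ plus the number of indices that are loaded or lie in $I$.

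To encode the columns, choose among the $a_i$, $i\notin B$, a maximal family $\gamma_1,\ldots,\gamma_g$ with distinct subset sums. Then $2^g\le X$. By maximality, every column $a$ equals $\sum_t\tilde a_t\gamma_t$ for some $\tilde a\in\{0,\pm1\}^g$. Fix one $\tilde a$ for each value $a$, with $\tilde0=0$. The equation in (\ref{eq6}) says that $(\sum\tilde a_ix_i,\theta)$ belongs to
$$Z=\Big\{(y,\theta)\in\{-m,\ldots,m\}^g\times\{0,1\}^d\ \Big|\ \sum_ty_t\gamma_t=b(\theta)\Big\}.$$

We use an elementary remark. Let $P$ be a $t$-dimensional space of functions on a finite set, and let $T$ be the common zero set of some members of $P$. Then $T$ is determined by at most $t$ of its points. Indeed, take points whose evaluation functionals span those of all points of $T$. Then $T$ is the common zero set of the members of $P$ vanishing at these points.

The word begins with the parameters $s,d,g,m,D,|B|,|I|,\chi$ and continues with the following data.

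\begin{enumerate}
\item The set $\Theta'$. For a function $L$ attached to $i$, write $Q_L(\theta,y)=(cy+w(\theta))(cy+w(\theta)-1)$. Then $Y_i(\theta)\ne\emptyset$ iff $Q_L(\theta,0)\,Q_{L^*}(\theta,1)=0$ for all $L,L^*$ attached to $i$. So $\Theta'$ is cut out of $\{0,1\}^d$ by polynomials of degree at most 4. By the remark, $O_\ell(M^5)$ bits suffice.

\item For each $i\in I$, the vector $\tilde a_i$ and the set $\{(\theta,y)\mid y\in Y_i(\theta)\}$. This set is cut out of $\{0,1\}^{d+1}$ by quadrics, so $O_\ell(M^3)$ bits per index suffice.

\item The set $Z$. It is cut out by affine equations, and $O_\ell(M^3)$ bits suffice by (\ref{eq8}).

\item The chosen basis of $\Lambda/2\Lambda$. Each of its functions is given by its values on the lexicographically first affine basis of $\Theta'$. This takes $O_\ell(M^2)$ bits and determines the classes.

\item If $\chi=1$, the list of the $D$ vectors $\tilde a$ with $a\ne0$, followed by two items for each class. The first gives, for each such $a$, the number of free ordinary indices with column $a$. The second is the map $\theta\mapsto\sum\tilde a_ix_i$, where the sum is over the frozen ordinary indices with their forced values. This map is affine on the class, with values in $\{-m,\ldots,m\}^g$, so its values on the first affine basis of the class determine it. Here $X\ge2$. By (\ref{eq8}), these data take $O_\ell(2^s(X^{2/3}+M)\log^2X)$ bits.
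\end{enumerate}

For each $\theta\in\Theta'$, these data determine the number of solutions that enters $c_j$. They also determine $k-e_0$. The total length is (\ref{eq11}).
\QED

\section{Proof of the Main Theorem.}

We treat separately the three ranges of $M$:
\begin{align*}
&Case\ 1.\quad\mbox{the uniform bound, and fixed }M;\\
&Case\ 2.\quad M=\lfloor\alpha\log k\rfloor,\quad0<\alpha<1;\\
&Case\ 3.\quad M=\lfloor\alpha\log k\rfloor,\quad1<\alpha<3/2.
\end{align*}

All our lower bounds use one construction. Some variables $\theta_j$ are designated as {\it controls}, and an assignment $\theta$ of them is identified with the set $\{j\mid\theta_j=1\}$. For a set $A$ of controls, a {\it variable of type $A$} is a further variable $x$ subject only to the conditions $x+\theta_j\in\{0,1\}$ for $j\notin A$. It can take both values if $\theta\subset A$, and it must vanish otherwise.

\subsection{Case 1: the uniform bound, and fixed $M$.}

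\begin{lemma}\label{lm2}
Inequality (\ref{eq2}) holds for all $k,M\ge1$.
\end{lemma}

\proof Let $|S|\ge2^{k-M}$. Take $\ell=2^{20}$, $K=d+M+2$, $V=V_K$ and $V'=\R^d$. By (\ref{eq9}), at least $\frac34 2^{k-M}$ points of $S$ lie over $V$. In particular, $V\cap\Theta\ne\emptyset$. Put $s=d-\dim V$. From (F1), (\ref{eq7}) and (\ref{eq8}),
\begin{equation}\label{eq12}
\tfrac34\,2^{-M}\le2^{d-s}\,2^{-|B|}X^{-1}=2^{r-s}X^{-1}\le2^{-s}X^{-0.9}.
\end{equation}
Since $s$ is an integer, $s\le M$.

Let $I$ consist of the $O(M^2)$ indices with $V\not\subset F_i$. If $X\le M^2$, add to $I$ all loaded indices, of which there are at most $M^4$. Then $\chi=0$, and the length (\ref{eq11}) is $O(M^9)$. If $X>M^2$, then by (\ref{eq12}) this length is
$$O\left(M^7+2^MX^{-0.9}X^{2/3}\log^2X\right).$$
In both cases it is $O(2^M)$, with an absolute constant.

For given $k$, formula (\ref{eq10}) determines $|S|$ from the word and the exponents $e_1,\ldots,e_{2^s-1}$. Hence
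$$N_M(k)\le2^{O(2^M)}(k+1)^{2^M-1}\le(Ck)^{2^M-1}.$$
\QED

\begin{lemma}\label{lm3}
Let $0\le l<M$ be integers, and let $\mathcal A$ be a family of proper subsets of $\{1,\ldots,M\}$, each of size at least $l$. Let $G,\Delta$ be positive integers. Suppose that every set of size at least $l$ lies in at most $G$ members of $\mathcal A$, and that
$$M+(M+1)2^{M+1}G\Delta\le k.$$
Then $N_M(k)\ge\Delta^{|\mathcal A|}$.
\end{lemma}

\proof Put $U=2^{M+1}G\Delta$ and take $M$ controls. For each $j$, take $U+2^{j-1}G\Delta$ variables of type $\{1,\ldots,M\}\setminus\{j\}$. For each $A\in\mathcal A$, take $\mu_A$ further variables of type $A$, where $0\le\mu_A<\Delta$ is arbitrary. This uses at most $M+(M+1)U\le k$ variables. Leave the others unrestricted. The resulting section has size
$$|S|=\sum_\theta2^{k-M-\varphi(\theta)},$$
where the number of variables forced to vanish by $\theta$ is
$$\varphi(\theta)=U|\theta|+G\Delta\sum_{j\in\theta}2^{j-1}+\psi(\emptyset)-\psi(\theta),\qquad\psi(\theta)=\sum_{A\in\mathcal A,\ A\supset\theta}\mu_A.$$
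The term $\theta=\emptyset$ shows that $|S|\ge2^{k-M}$. We claim that $|S|$ determines all the $\mu_A$.

We have $U|\theta|\le\varphi(\theta)<U(|\theta|+1)$ for all $\theta$, and $0\le\psi(\theta)<G\Delta$ for $|\theta|\ge l$. Order the sets of size at least $l$ first by size and then by $\sum_{j\in\theta}2^{j-1}$. In this order $\varphi$ is strictly increasing. So the terms with $|\theta|\ge l$ are distinct powers of 2 smaller than $2^{k-M-Ul+1}$, while the other terms are multiples of that number.

The binary expansion of $|S|$ therefore gives $\varphi(\theta)$ for each $\theta$ with $|\theta|\ge l$. Since $\psi(\{1,\ldots,M\})=0$, we obtain $\psi(\emptyset)$, and then $\psi(A)$ for every $A\in\mathcal A$. Downward induction on $|A|$ gives the $\mu_A$.
\QED

\begin{lemma}\label{lm4}
Formula (\ref{eq3}) holds for every fixed $M\ge1$.
\end{lemma}

\proof Apply Lemma \ref{lm3} to the family of all proper subsets, with $l=0$ and $G=2^M$. Together with Lemma \ref{lm2}, this shows that $N_M(k)$ has exact order $k^{2^M-1}$. Also $N_M(k)$ is nondecreasing, since $q\in H_k$ implies $2q\in H_{k+1}$. It remains to show that $N_M(k)$ is a quasi-polynomial for large $k$, because monotonicity then forces its constituents to have the same leading term.

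We use a theorem of K.~Woods \cite{Woo}. If a formula of Presburger arithmetic has finitely many solutions in nonnegative integers for each value of a parameter $k$, then their number is a quasi-polynomial in $k$ for large $k$.

Let $|S|\ge2^{k-M}$ and $\ell=2^{20}$. Group the unloaded indices according to the function $\theta\mapsto Y_i(\theta)$, and let $n_\tau\ge1$ be the sizes of the groups. By (\ref{eq6}),
\begin{equation}\label{eq13}
|S|=\sum_{\theta\in\Theta}c_\theta\prod_{\tau\ {\rm free\ at}\ \theta}2^{n_\tau},\qquad k=|B|+m+\sum_\tau n_\tau,
\end{equation}
where $c_\theta\le2^m$ counts the assignments of the loaded variables. Since $d$ and $m$ are bounded in terms of $M$, only finitely many formulas (\ref{eq13}) in the unknowns $n_\tau$ occur.

An unloaded variable appears only in the functions attached to it. So we may duplicate it together with these functions, or delete it with them if its group has another member. This changes one $n_\tau$ and nothing else in (\ref{eq13}). Hence each of the finitely many formulas gives an element of the corresponding $H_k$ for every choice of $n_\tau\ge1$. Together they give all elements of $H_k$ that are at least $2^{k-M}$.

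In each formula, $|S|$ is a sum of a bounded number of powers of 2, with exponents linear in the $n_\tau$. Its binary expansion is reached by a bounded number of replacements of two equal exponents $e,e$ by $e+1$. Thus, for each $t$, the condition
$$g_1>\cdots>g_t\ge0,\qquad g_1\ge k-M,\qquad2^{g_1}+\cdots+2^{g_t}\in H_k$$
is a Presburger formula in $g_1,\ldots,g_t,k$, and it has no solutions if $t$ is large in terms of $M$. Apply the theorem of Woods and sum over $t$.
\QED

\subsection{Case 2: $M=\lfloor\alpha\log k\rfloor$, $\ 0<\alpha<1$.}

\begin{lemma}\label{lm5}
Inequalities (\ref{eq4}) hold.
\end{lemma}

\proof The upper bound follows from Lemma \ref{lm2}. For the lower bound, let $\mathcal A$ consist of the sets $A$ with $\big||A|-M/2\big|\le M^{2/3}$, and let $l$ be the least of their sizes. By Chebyshev's inequality, $|\mathcal A|=(1-o(1))2^M$. A set of size at least $l$ lies in at most
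$$G=(M+1)^{\lceil2M^{2/3}\rceil}=k^{o(1)}$$
members of $\mathcal A$. So Lemma \ref{lm3} applies with $\Delta=k^{1-\alpha-o(1)}$.
\QED

\subsection{Case 3: $M=\lfloor\alpha\log k\rfloor$, $\ 1<\alpha<3/2$.}

\begin{lemma}\label{lm6}
For fixed $\alpha>1$ we have $\log N_M(k)\ge k-O_\alpha(k/\log k)$.
\end{lemma}

\proof Let $k$ be large, put $\epsilon=(\alpha-1)/10$, and define integers $h,b,c$ by
$$\frac k{2\epsilon\log k}<2^h\le\frac k{\epsilon\log k},\qquad b=\left\lfloor\frac{k-M}{2^h}\right\rfloor-1,\qquad c=\lceil\log(h+b+1)\rceil.$$
Then $1\le b\le2\epsilon\log k$, and $M'=h+3b+c\le M$.

The controls are the binary digits of three integers $j\in[0,2^h)$, $u\in[0,2^b)$ and $z\in[0,2^c)$. Writing $\sigma$ for the sum of binary digits, we impose the condition
$$\frac{\sigma(j)+\sigma(u)+z}{h+b}\in\{0,1\}.$$
It admits the empty set, and one nonempty set $\theta(j,u)$ for each pair $(j,u)$. No set $\theta(j,u)$ contains another, since all of them solve one equation with positive coefficients. (They form the code of J.~M.~Berger \cite{Ber}.)

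Add the following variables:
\begin{itemize}
\item the digits of two integers $v,v'\in[0,2^b)$, subject to $v+v'=u$;
\item for the digit of $j$ of weight $2^i$, a group of $b2^i$ variables whose type consists of all the other controls;
\item for each $0\le t<2^h$, one variable of type $\theta(t,u_t)$, where $u_t\in[0,2^b)$ is arbitrary.
\end{itemize}
In total we have used at most $M'+(b+1)2^h\le k$ variables. Leave the remaining $k_0$ unrestricted.

The empty set contributes $2^{k-M'}\ge2^{k-M}$ points to the section. The set $\theta(j,u)$ contributes $(u+1)2^{k_0+b(2^h-1-j)}$ points if $u\ne u_j$, and twice as many if $u=u_j$. Hence $|S|$ is a constant plus
$$2^{k_0}\sum_{j=0}^{2^h-1}u_j\,2^{b(2^h-1-j)}.$$
These $2^{b2^h}$ numbers are distinct, and $b2^h\ge k-M-2^{h+1}$.
\QED

In this range Lemma \ref{lm2} gives nothing. Instead we find a scale $K$ at which the leading $K$ binary digits of $|S|$ carry much less than $K$ bits of information.

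\begin{lemma}\label{lm7}
For fixed $1<\alpha<\frac32$, the upper bound in (\ref{eq5}) holds.
\end{lemma}

\proof Choose $0<\eta<\frac12$ and an even $\ell\ge2^{20}$ such that
$$\frac\alpha{1-2/\log\ell}\le\frac32(1-2\eta).$$
Fix an integer $J\ge6\ell^2\alpha/\eta$ and put
$$K_j=\frac k{(\log k)^{7(J-j)}},\qquad0\le j\le J.$$

Let $k$ be large and $|S|\ge2^{k-M}$. By (\ref{eq8}), $X^{2/3}\le k^{1-2\eta}$. By (\ref{eq9}), $V_{K_0}$ is nonempty. The subspaces $V_{K_0}\subset\cdots\subset V_{K_J}$ lie in $\R^d$, so for some $j\ge1$
$$s=\dim V_{K_j}-\dim V_{K_{j-1}}\le d/J\le\eta\log k.$$
Apply Theorem \ref{thm5} with $V=V_{K_{j-1}}$, $V'=V_{K_j}$ and $I=\{i\notin B\mid V\not\subset F_i\}$. By (\ref{eq9}), $|I|=O_\alpha(K_{j-1}\log k)$. The word (\ref{eq11}) and the exponents in (\ref{eq10}) together take
$$O_\alpha\left(K_{j-1}\log^6k+k^{1-\eta}\log^2k\right)=o(K_j)$$
bits. So for each $j$, the number $|S\cap\pi^{-1}(V')|$ has at most $2^{K_j/2}$ possible values.

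By (\ref{eq9}), $|S|$ exceeds this number by at most $2^{d+k-K_j}$, where $d=O_\alpha(\log k)$. Therefore
$$N_M(k)\le\sum_{j=1}^J2^{k-K_j/2+O_\alpha(\log k)}\le2^{k-K_0}.$$
\QED

Lemmas \ref{lm2} and \ref{lm4} give part (a) of Theorem \ref{thm3}, Lemma \ref{lm5} gives part (b), and Lemmas \ref{lm6} and \ref{lm7} give (\ref{eq5}). Finally, for every fixed $1<\alpha<\frac32$,
$$|H_k|\le2^{k-M}+N_M(k)=O_\alpha(2^kk^{-\alpha}),$$
which is the last assertion of the theorem.
\QED

\end{document}
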